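# Near-Optimal Uploads for Every User in Federated Learning with Similar Convex Losses and Unbalanced Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—The communication energy of federated learning (FL) depends on the cost of an upload and on how often each user equipment (UE) uploads. We study the second quantity for $K$ UEs with arbitrary data weights $p_k$. The local losses are convex and twice continuously differentiable, their Hessians differ by $O(\delta)$ in operator norm, and the global loss is $\mu$-strongly convex. Each upload is an exact gradient or an exact local proximal solution. We give an algorithm that reaches relative accuracy $\varepsilon$ in $\Gamma(1+\sqrt{\delta/\mu})\ln(1/\varepsilon)$ rounds, while UE $k$ uploads at most $\Gamma(1+\sqrt{p_k\delta/\mu})\ln(1/\varepsilon)$ times in expectation. The factor $\Gamma$ is subpolynomial in $\min\{\delta/\mu,1/\min_kp_k\}$. For equal weights, this lowers the total from $K+K^{3/4}\sqrt{\delta/\mu}$, the best bound known to us, to $K^{o(1)}(K+\sqrt{K\delta/\mu})$, apart from the common factor $\ln(1/\varepsilon)$. We also prove a lower bound for randomized methods in the same query model. In high dimension, at high accuracy and with no weight above $1/2$, it matches the round count and all upload counts simultaneously, up to a factor $O(\Gamma\ln(1/\varepsilon))$. Under these conditions, one algorithm is near-optimal for every fixed assignment of upload costs. The main tool is a dimension-free sampling inequality that needs no bound on the curvature of the losses.**

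***Index Terms*—Communication complexity, energy efficiency, federated learning, Hessian similarity, partial participation.**

## I. Introduction

In FL, a base station (BS) trains a model on data that remain at the UEs [2]. Every upload drains a battery and occupies a shared channel. Two remedies are common: a UE solves a regularized local problem before answering [3], and only some UEs answer in each round.

Nguyen *et al.* [1] combined these remedies for wireless Internet-of-Things (IoT) networks with unbalanced data. They scaled the proximal term by each UE's weight, sampled UEs with replacement, and optimized the radio resources of a round. They also asked how many UEs should participate.

Radio optimization controls the price of an upload. The number of uploads that learning requires is a separate question, which concerns all algorithms. We study it when the local losses have similar curvature, a standard setting in which local computation saves communication. The local minimizers may be arbitrarily far apart.

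### A. Review of Related Literature

We omit logarithmic factors in this review.

Resource allocation for FL usually starts from the convergence bound of a chosen algorithm [1], [4], [5]. This leaves open whether another algorithm could spend much less. Plain proximal averaging also has a bias on heterogeneous data, studied recently in [6]. A linear correction, as in DANE [7], removes that bias.

Under Hessian similarity, the optimal number of rounds is of order $\sqrt{\delta/\mu}$ [8], [9]. Full participation therefore uses $K\sqrt{\delta/\mu}$ uploads. Khaled and Jin [10] and Lin *et al.* [11] reduced the total, for equal weights, to

$$K+K^{3/4}\sqrt{\delta/\mu}.\tag{1}$$

Further work on similarity includes [12], [13]. Lin *et al.* proved that (1) is essentially tight under a *mean-square* similarity condition, which is weaker than the operator-norm condition of [7], [8]. To our knowledge, (1) has also remained the best smoothness-free bound for general convex losses under the operator-norm condition. The lower bound inherited from [14] is only $K+\sqrt{K\delta/\mu}$.

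For $L$-smooth convex losses, square-root sampling gives $\sum_k(1+\sqrt{p_kL/\mu})$ queries [15], but $L$ can be arbitrarily larger than $\delta$. For quadratic losses, preconditioning by one local Hessian replaces $L$ by $O(\delta)$ in this total. That argument fails when Hessians vary with the model. Stochastic Bregman methods obtain related, non-accelerated bounds under additional regularity assumptions [16].

### B. Motivation and Main Contributions

We address the following question: *How often must each UE upload, and can one algorithm meet all these limits at once without using extra rounds?* Our contributions are as follows.

- **A sampling inequality.** For $\lambda$-strongly convex, $\delta$-similar losses, about $\delta/\lambda$ sampled losses give a useful corrected surrogate, with error measured against the current gradient (Lemma 1). The usual variance argument asks for $\delta^2/\lambda^2$.
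- **An algorithm with a guarantee for every UE.** It accepts arbitrary weights and UE-specific similarity constants (Theorem 1). For equal weights and a common constant, it replaces the exponent $3/4$ in (1) by $1/2$, at an overall cost of $K^{o(1)}$.
- **A simultaneous lower bound.** A single random instance forces every UE to upload often (Theorem 2). For a common similarity constant, weights at most $1/2$ and high accuracy, this determines the minimax cost for fixed upload prices up to $O(\Gamma\ln(1/\varepsilon))$ (Corollary 2).

We borrow the linear correction from [7] and proximal acceleration from [17], [18]. The recursion follows the idea of recursive preconditioning [19]. Lemma 1 is related to stability bounds for smooth nonnegative losses [20], and its new ingredient is a radial average that replaces smoothness. The lower bound adapts the chain construction of [14] and the bounding of query points in [21].

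### C. Paper Organization and Mathematical Notation

Section II gives the model. Section III presents the algorithm, and Section IV treats resource costs. Section V compares the bounds, and Section VI concludes. Proofs are in the appendices.

TABLE I: Main Notation

| Symbol | Meaning |
|---|---|
| $p_k$, $p_{\min}$ | Weight of UE $k$; smallest weight |
| $F_k$, $F$, $w^*$ | Local loss; global loss; global minimizer |
| $\delta_k$, $\bar\delta$ | Similarity constant of UE $k$; $\sum_kp_k\delta_k$ |
| $G$, $n_k$ | Number of rounds; number of uploads by UE $k$ |
| $x_f$ | Minimizer of a function $f$ |
| $\lVert\cdot\rVert$ | Euclidean or operator norm |
| $\lVert X\rVert_{L^2}$ | $(\mathbb E\lVert X\rVert^2)^{1/2}$ |

## II. Preliminaries and Definitions

### A. Network Model

A BS serves $K\ge2$ UEs. UE $k$ holds a fraction $p_k>0$ of the data and a loss $F_k:\mathbb R^d\to\mathbb R$.

**Definition 1.** *In each round, the BS chooses queries using earlier answers and its own randomness. A query to UE $k$ requests either a gradient $\nabla F_k(x)$ or a local solution*

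$$\arg\min_w\Big\{F_k(w)+\langle u,w\rangle+\frac\rho2\|w\|^2\Big\},\qquad u\in\mathbb R^d,\ \rho>0.\tag{2}$$

*Each answer counts as one upload. Answers are exact and are delivered reliably.*

### B. Loss Function

The goal is to minimize $F=\sum_kp_kF_k$.

**Assumption 1.** *Each $F_k$ is convex and twice continuously differentiable, and $F$ is $\mu$-strongly convex with $\mu>0$.*

**Assumption 2.** *There are constants $\delta_k>0$ such that*

$$\|\nabla^2F_k(w)-\nabla^2F_l(w)\|\le\delta_k+\delta_l\qquad\text{for all }k,l,w.$$

Assumption 2 holds, for example, if $\|\nabla^2F_k-\nabla^2F\|\le\delta_k$ everywhere. The BS knows $\mu$ and all $p_k,\delta_k$.

**Definition 2.** *A method started at $w_0$ is $\varepsilon$-accurate if its output satisfies $\mathbb E\|\hat w-w^*\|^2\le\varepsilon\|w_0-w^*\|^2$ in every dimension and for all losses obeying Assumptions 1 and 2 with the given parameters.*

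### C. Review of Corrected Surrogates

Let $f$ be an average of $\lambda$-strongly convex losses whose Hessians differ by at most $\Delta$. Let $h$ be the average of $m$ independent samples of these losses. The corrected surrogate at an anchor $w$ is

$$\hat f(y)=h(y)+\langle\nabla f(w)-\nabla h(w),y\rangle.\tag{3}$$

Bounding the variance of $\nabla\hat f(x_f)$ gives

$$\mathbb E\|x_{\hat f}-x_f\|^2\le\frac{\Delta^2}{\lambda^2m}\|w-x_f\|^2.$$

With $m$ of order $K$, this is useful when $\lambda\gtrsim\Delta/\sqrt K$. Proximal acceleration needs about $\sqrt{\lambda/\mu}$ subproblems, each costing about $K$ uploads, which explains (1). We will use convexity to reach $\lambda\approx\Delta/K$.

## III. Federated Learning Algorithm Design

### A. Proposed FL Algorithm Design

*1) Sampling:* Put $\mathcal L=\{k:\delta_k\le2\bar\delta\}$ and $\Delta=6\bar\delta$. Call a probability vector $\pi$ *admissible* if

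$$\sum_{k\notin\mathcal L}\pi_k\delta_k\le\bar\delta.$$

The vector $p$, point masses on $\mathcal L$, and averages of admissible vectors are admissible. Every admissible $\pi$ has $\pi(\mathcal L)\ge1/2$ and $\sum_k\pi_k\delta_k\le3\bar\delta$. Writing $F_\pi=\sum_k\pi_kF_k$, we obtain

$$\|\nabla^2F_\pi-\nabla^2F_{\pi'}\|\le\Delta\qquad\text{for admissible }\pi,\pi'.\tag{4}$$

A *draw* from an admissible $\pi$ is a random probability vector $\omega$, formed as follows. Select at most one UE outside $\mathcal L$, choosing $k$ with probability $\pi_k\delta_k/\bar\delta$, and give it mass $\bar\delta/\delta_k$. Give all remaining mass to an independently chosen $l\in\mathcal L$, selected with probability $\pi_l/\pi(\mathcal L)$. Then $\omega$ is admissible and

$$\mathbb E\omega=\pi,\qquad\Pr(\omega_k>0)\le r_k\pi_k,\qquad r_k:=\max\{2,\delta_k/\bar\delta\}.\tag{5}$$

When all $\delta_k$ are equal, independent draws are the sampling with replacement used in [1].

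*2) Subproblems:* A *subproblem* is a function $f=F_\pi+\phi$, where $\pi$ is admissible and $\phi$ is a quadratic known to the BS, with Hessian $\rho I$ and $\rho\ge0$. Evaluating $\nabla f$ takes one round and one upload from each UE with $\pi_k>0$. Set

$$Q=18\max\Big\{1,\min\Big\{\frac{\bar\delta}\mu,\frac1{p_{\min}}\Big\}\Big\},\qquad R=e^{\sqrt{\ln Q\,\ln\ln Q}},\qquad\lambda_j=R^j\max\{\mu,\bar\delta p_{\min}\}.$$

A subproblem has *level $j$* if $\rho\ge\lambda_j$. Let $J$ be the least $j\ge0$ with $\lambda_j\ge3\Delta$. For $j<J$, set

$$m_j=\lceil3M\Delta/\lambda_j\rceil,\qquad M=C_1R^8\ln^4Q,$$

where $C_1$ is a sufficiently large absolute constant.

**Algorithm 1: Recursive Proximal FL**

*Main procedure.* Start at $w=w_0$. Repeat $w\leftarrow\mathrm{Acc}_0(F,w,\mu)$ for $\lceil\log_4(1/\varepsilon)\rceil$ iterations, and output $\hat w=w$.

*Procedure* $\mathrm{Prox}_j(f,x)$. Return $\mathrm{Solve}_j\big(f+\frac{\lambda_j}2\|\cdot-x\|^2,\ x\big)$.

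*Procedure* $\mathrm{Acc}_j(f,x,\lambda)$. Set $y_0=z_0=x$ and $T=\lceil4\sqrt{\lambda_j/\lambda}\rceil$. For $t=1,\dots,T$, compute

$$x_t=\frac{(t-1)y_{t-1}+2z_{t-1}}{t+1},\qquad y_t=\mathrm{Prox}_j(f,x_t),\qquad z_t=z_{t-1}-\frac t{2\lambda_j}\nabla f(y_t).$$

Return $y_T$.

*Procedure* $\mathrm{Solve}_J(f,x)$, for $f=F_\pi+\phi$. Collect the gradients at $x$ from the support of $\pi$. Choose any $l\in\mathcal L$ with $\pi_l>0$, and return its local solution

$$\arg\min_y\{F_l(y)+\phi(y)+\langle\nabla F_\pi(x)-\nabla F_l(x),y\rangle\}.$$

*Procedure* $\mathrm{Solve}_j(f,x)$, for $j<J$ and $f=F_\pi+\phi$:

1. Compute the anchor $w=\mathrm{Prox}_{j+1}(f,x)$.
2. Let $\hat\pi$ be the average of $m_j$ fresh independent draws from $\pi$. Collect the gradients at $w$ from the support of $\pi$, and set $\hat f=F_{\hat\pi}+\phi+\langle\nabla F_\pi(w)-\nabla F_{\hat\pi}(w),\cdot\rangle$.
3. Starting at $y=w$, repeat $y\leftarrow\mathrm{Acc}_{j+1}(\hat f,y,\lambda_j)$ for $\lceil\log_2(16R^2)\rceil$ iterations.
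4. Return $\mathrm{Prox}_{j+1}(f,y)$.

Step 3 makes most of the recursive calls and involves only the sampled UEs. Steps 1 and 4 convert a small distance to the minimizer into a small gradient. UEs keep no state between queries.

### B. Convergence Analysis

The main estimate is the following.

**Lemma 1.** *Let $f=\mathbb EH_\omega$, where $\omega$ takes finitely many values. Suppose that each $H_\omega$ is twice continuously differentiable and $\lambda$-strongly convex, and that $\|\nabla^2H_\omega-\nabla^2H_{\omega'}\|\le\Delta$ everywhere. Fix $w$, and define $\hat f$ by (3) using $m$ independent samples. For every $\kappa\ge\max\{1,\Delta/\lambda\}$,*

$$\mathbb E\|x_{\hat f}-x_f\|^2\le108\ln(4\kappa)\ln(em)\Big(\frac1{\sqrt m}+\frac\kappa m\Big)\frac{\|\nabla f(w)\|^2}{\lambda^2}.\tag{6}$$

*Proof:* Sampling noise at a point depends on the curvature along the whole segment from the anchor to that point. In the analysis, we add a small regularizer whose Hessian contains this curvature, and then introduce the samples one at a time. See Appendix A. ■

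Say that *level $j$ is valid* if, for every level-$j$ subproblem $f$ and every $x$,

$$\|\nabla f(\mathrm{Solve}_j(f,x))\|_{L^2}\le\frac{\lambda_j}2\|x-x_f\|.\tag{7}$$

**Lemma 2.** *Suppose that level $j$ is valid, and let $f$ be a $\lambda$-strongly convex subproblem. Then*

$$\|\nabla f(\mathrm{Prox}_j(f,x))\|_{L^2}\le2\lambda_j\|x-x_f\|.\tag{8}$$

*Moreover, $y=\mathrm{Acc}_j(f,x,\lambda)$ satisfies*

$$\frac\lambda2\mathbb E\|y-x_f\|^2\le\mathbb Ef(y)-f(x_f)\le\frac\lambda8\|x-x_f\|^2.\tag{9}$$

*Proof:* This is the relative-error argument of [17], applied in mean square. See Appendix B. ■

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $0<\varepsilon\le1/2$. Algorithm 1 is $\varepsilon$-accurate and satisfies*

$$\mathbb EF(\hat w)-F(w^*)\le\frac{\varepsilon\mu}2\|w_0-w^*\|^2.$$

*There is an absolute constant $C$ such that, with $\Gamma=\exp(C\sqrt{\ln Q\,\ln\ln Q})$,*

$$G\le\Gamma\Big(1+\sqrt{\frac{\bar\delta}\mu}\Big)\ln\frac1\varepsilon,\qquad\mathbb En_k\le\Gamma\Big(1+\sqrt{\frac{p_k(\delta_k+\bar\delta)}\mu}\Big)\ln\frac1\varepsilon\quad\text{for every }k.\tag{10}$$

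*Proof:* We prove validity by downward induction on the level and then count uploads. See Appendix C. ■

**Corollary 1.** *If also $p_k=1/K$ and $\delta_k=\delta$ for all $k$, then*

$$\sum_k\mathbb En_k\le K^{o(1)}\Big(K+\sqrt{K\delta/\mu}\Big)\ln\frac1\varepsilon.$$

*Proof:* Sum (10) and use $Q\le18K$. ■

**Remark 1.** For equal weights, mean-square similarity with constant $\delta$ implies Assumption 2 with $\delta_k=\sqrt K\delta$. Under Assumption 1, Corollary 1 therefore recovers (1) up to $K^{o(1)}$. This is consistent with the lower bound of [11].

**Remark 2.** The weight-based proximal constant of [1] has an informal counterpart here. With a common $\delta$, UE $k$ tends to survive sampling until $\lambda_j$ reaches $p_k\delta$, up to a subpolynomial factor. It appears in progressively fewer subproblems beyond that level.

## IV. Resource Optimization over Wireless IoT Networks

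### A. System Model

Fix a radio configuration. Let a query to UE $k$ cost $e_k>0$, and let each round cost an additional $e_0\ge0$.

For energy, $e_k$ can be the transmit power multiplied by the upload duration, as in [1]. For communication time under time division, $e_k$ is the airtime of a query and its answer, and $e_0$ is the latency of a round. Local computation is covered only as a fixed charge per query.

### B. Problem Formulation

We minimize the worst-case cost over all methods of Definition 1:

$$\mathcal C^*=\inf_{\varepsilon\text{-accurate methods}}\ \sup_{d,\,(F_k)}\ \mathbb E\Big[e_0G+\sum_ke_kn_k\Big].\tag{11}$$

The supremum is over losses satisfying Assumptions 1 and 2. To bound this sum from below, we need one instance that is hard for all UEs together.

### C. Lower Bound and Near-Optimal Solution

For a nonempty proper set $B$ of UEs, put

$$b(B)=\sum_{k\in B}p_k\delta_k,\qquad a_B=\min\{b(B),b(B^c)\}.$$

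Let $G_B$ be the number of rounds in which some member of $B$ uploads.

**Theorem 2.** *Let $0<\varepsilon\le(64K)^{-2}$, and let $\mathcal B$ be a family of at most $2K$ nonempty proper sets of UEs. Consider any $\varepsilon$-accurate randomized method whose expected total number of uploads is bounded uniformly over dimensions and instances. There are a dimension and a random instance satisfying Assumptions 1 and 2 such that*

$$\mathbb EG_B\ge c\Big(1+\sqrt{\frac{a_B}\mu}\ln\frac1\varepsilon\Big)\qquad\text{for every }B\in\mathcal B,\tag{12}$$

*where $c>0$ is an absolute constant.*

*Proof:* For each $B$, we hide a chain whose links alternate between $B$ and its complement. See Appendix D. ■

**Corollary 2.** *Suppose that $\delta_k=\delta$ and $p_k\le1/2$ for all $k$, and that $0<\varepsilon\le(64K)^{-2}$. Put*

$$\mathcal C_0=e_0\Big(1+\sqrt{\frac\delta\mu}\Big)+\sum_ke_k\Big(1+\sqrt{\frac{p_k\delta}\mu}\Big).$$

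*Then, for an absolute constant $c'>0$,*

$$c'\mathcal C_0\le\mathcal C^*\le2\Gamma\,\mathcal C_0\ln(1/\varepsilon).\tag{13}$$

*If $p_{\min}\delta\ge\mu$, the lower bound improves to $c'\mathcal C_0\ln(1/\varepsilon)$.*

*Proof:* Theorem 1 gives the upper bound. For the lower bound, a method of finite worst-case cost has uniformly bounded expected uploads. Apply Theorem 2 to all singletons and to one set $B$ of weight between $1/4$ and $3/4$. Such a set is obtained by adding UEs until the weight reaches $1/4$. We have $a_{\{k\}}=p_k\delta$, $a_B\ge\delta/4$, $n_k\ge G_{\{k\}}$ and $G\ge G_B$. Sum (12) with the costs as coefficients. Some realization of the instance costs at least the average. ■

**Remark 3.** Algorithm 1 does not use the costs $e_k$. Under the conditions of Corollary 2, adapting the learning method to fixed channel costs therefore improves the worst case by at most $O(\Gamma\ln(1/\varepsilon))$. Within that factor, radio design reduces to minimizing the explicit expression $\mathcal C_0$.

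## V. Comparison of the Bounds

We compare the bounds analytically and report no simulations. Take $\delta_k=\delta$ and omit $\ln(1/\varepsilon)$.

*Balanced data.* Let $p_k=1/K$ and $\delta/\mu=K$. Full participation uses order $K^{3/2}$ uploads, and (1) gives $K^{5/4}$. Algorithm 1 uses $K^{1+o(1)}$.

*Power-law data.* Let $p_k\propto k^{-2}$ and $\delta/\mu=K^2$. Full participation uses order $K^2$ uploads. In Algorithm 1, UE $k$ uploads at most $K^{1+o(1)}/k$ times in expectation, so the total is $K^{1+o(1)}$.

*Number of participants.* When $p_{\min}\delta\ge\mu$, the ratio of the total upload bound to the round bound is of order $\sum_k\sqrt{p_k}$. This is $\sqrt K$ for balanced data and $O(\ln K)$ for the power law above. Under the conditions of Corollary 2, any method that is near-optimal in rounds needs this many uploads per round on average, up to a subpolynomial factor.

## VI. Conclusion

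For similar convex losses and a strongly convex objective, about $1+\sqrt{p_k\delta/\mu}$ uploads from UE $k$ suffice for each constant-factor reduction in error. Under the conditions of Corollary 2, one algorithm is near-optimal in rounds and in every UE's uploads.

The factor $\Gamma$ is subpolynomial but large, so the result settles exponents and makes no claim about practical speed. Removing this factor and accounting for quantization and inexact local solutions remain open. The bounds also need not match for a UE whose $\delta_k$ is far below $\bar\delta$, or whose $p_k\delta_k$ accounts for nearly all of $\bar\delta$.

## Appendix A: Proof of Lemma 1

Translate so that $w=0$. Put $g=\nabla f(0)$ and $E=\|g\|^2/\lambda$. Let $P$ be the law of $\omega$, and let $\hat P$ be the empirical law of the samples $\omega_1,\dots,\omega_m$. Define

$$D_\omega(y)=H_\omega(y)-H_\omega(0)-\langle\nabla H_\omega(0),y\rangle,\qquad D_\nu=\sum_\omega\nu_\omega D_\omega,$$

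for each probability vector $\nu$. The points $x_f$ and $x_{\hat f}$ minimize $\langle g,\cdot\rangle+D_P$ and $\langle g,\cdot\rangle+D_{\hat P}$, respectively. For $0\le s\le1$,

$$D_\nu(y)=\int_0^1(1-t)\,y^T\nabla^2D_\nu(ty)\,y\,dt\ge\frac\lambda2\|y\|^2,\qquad D_\nu(sy)\le sD_\nu(y).\tag{A.1}$$

*1) Radial averaging.* Set $a=1/(4\kappa)$ and

$$\Lambda=\int_a^{1-a}\frac{ds}{s(1-s)}=2\ln(4\kappa-1)\ge2,\qquad\eta=\frac1{\Lambda\sqrt m}.$$

Define

$$\mathcal R_\nu(y)=\int_a^{1-a}\frac{D_\nu(sy)}{s^2(1-s)}\,ds,\qquad\Theta_\nu=D_\nu+\eta\mathcal R_\nu.$$

These functions are convex and linear in $\nu$. Their values and gradients vanish at the origin. By (A.1) and differentiation,

$$0\le\mathcal R_\nu\le\Lambda D_\nu,\qquad\nabla^2\mathcal R_\nu(y)=\int_a^{1-a}\frac{\nabla^2D_\nu(sy)}{1-s}\,ds.\tag{A.2}$$

Since $\nabla D_\nu(sy)=\int_0^s\nabla^2D_\nu(ty)y\,dt$, exchanging integrals gives

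$$\nabla\Theta_\nu(y)=\int_0^1W(t)\nabla^2D_\nu(ty)y\,dt,\tag{A.3}$$

where

$$W(t)=1+\eta\int_a^{1-a}\frac{\mathbf 1\{s\ge t\}}{s(1-s)}\,ds\in[1,2].$$

*2) A bound on the noise.* Fix $y$ and $\nu$. Write $\|u\|_\nu^2=u^T\nabla^2\Theta_\nu(y)u$, so that

$$\|u\|_\nu^2\ge\lambda\|u\|^2+\eta\,u^T\nabla^2\mathcal R_\nu(y)u.$$

Put $Z=\Lambda(\sqrt m+\kappa)\ge2$. For any mixture $\nu'$, similarity and (A.2) give

$$u^T\nabla^2\mathcal R_{\nu'}(y)u\le u^T\nabla^2\mathcal R_\nu(y)u+\Lambda\Delta\|u\|^2\le Z\|u\|_\nu^2.$$

Apply Cauchy–Schwarz first to the positive semidefinite Hessians, and then to the integral with weights $1-t$ and $(1-t)^{-1}$. By (A.1) and (A.2),

$$\int_a^{1-a}|u^T\nabla^2D_{\nu'}(ty)y|\,dt\le\sqrt{ZD_{\nu'}(y)}\,\|u\|_\nu.\tag{A.4}$$

Let $\Xi_\omega=\Theta_\omega-\Theta_P$, and express its gradient by (A.3). By similarity, the intervals $[0,a]$ and $[1-a,1]$ together contribute at most

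$$4a\Delta\|y\|\|u\|\le\lambda\|y\|\|u\|\le\sqrt{ZD_P(y)}\,\|u\|_\nu$$

to $|\langle\nabla\Xi_\omega(y),u\rangle|$. On the middle interval, apply (A.4) to $D_\omega$ and $D_P$ separately. Hence

$$|\langle\nabla\Xi_\omega(y),u\rangle|\le\sqrt Z\Big(2\sqrt{D_\omega(y)}+3\sqrt{D_P(y)}\Big)\|u\|_\nu.$$

Maximizing over $u$ gives, at every point $y$,

$$\nabla\Xi_\omega^T(\nabla^2\Theta_\nu)^{-1}\nabla\Xi_\omega\le13Z(\Theta_\omega+\Theta_P)=13Z(2\Theta_P+\Xi_\omega).\tag{A.5}$$

*3) Introducing the samples.* Let

$$V(\nu)=\min_y\{\langle g,y\rangle+\Theta_\nu(y)\},$$

with minimizer $y_\nu$. Strong convexity gives $\|y_\nu\|\le\|g\|/\lambda$. Since $V(\nu)\le0$,

$$\Theta_\nu(y_\nu)\le E.\tag{A.6}$$

Let $\nu_i$ put mass $1/m$ on each of $\omega_1,\dots,\omega_i$ and distribute the remaining mass according to $P$. Thus $\nu_0=P$ and $\nu_m=\hat P$. Fix $i$ and define, for $0\le t\le1$,

$$\nu(t)=(1-t)\nu_{i-1}+t\nu_i,\qquad y(t)=y_{\nu(t)},\qquad v(t)=V(\nu(t)).$$

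Write $\Xi=\Xi_{\omega_i}$. The implicit function theorem gives

$$v'(t)=\frac{\Xi(y(t))}m,\qquad v''(t)=-\frac1{m^2}\Big[\nabla\Xi^T(\nabla^2\Theta_{\nu(t)})^{-1}\nabla\Xi\Big](y(t))\le0.$$

In particular, $\Xi(y(t))\le\Xi(y(0))$.

Put $n=m-i+1$. The mixture $\nu(t)$ contains $P$ with weight $(n-t)/m$. Every $\Theta_\omega$ is nonnegative, so (A.6) gives $\Theta_P(y(t))\le mE/(n-t)$ for $t<1$. By (A.5),

$$-v''(t)\le\frac{13Z}{m^2}\Big(\frac{2mE}{n-t}+\Xi(y(0))\Big).$$

The point $y(0)$ is independent of $\omega_i$, so $\mathbb E\,\Xi(y(0))=0$. Taylor's formula and $(1-t)/(n-t)\le1/n$ now give

$$\mathbb E[v(0)-v(1)]=-\mathbb E\int_0^1(1-t)v''(t)\,dt\le\frac{26ZE}{mn}.$$

Summing over $i$,

$$V(P)-\mathbb EV(\hat P)\le\frac{26ZE\ln(em)}m.\tag{A.7}$$

*4) Removing the regularizer.* Let $V_0(\nu)=\min_y\{\langle g,y\rangle+D_\nu(y)\}$. As in (A.6), $D_\nu\le E$ at its minimizer. Thus (A.2) implies

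$$V_0(\nu)\le V(\nu)\le V_0(\nu)+E/\sqrt m.$$

Strong convexity and $\mathbb ED_{\hat P}(x_f)=D_P(x_f)$ give

$$\frac\lambda2\mathbb E\|x_{\hat f}-x_f\|^2\le V_0(P)-\mathbb EV_0(\hat P)\le27\Lambda\ln(em)\Big(\frac1{\sqrt m}+\frac\kappa m\Big)E.$$

Since $\Lambda\le2\ln(4\kappa)$, this proves (6). ■

## Appendix B: Proof of Lemma 2

Write $\rho=\lambda_j$ and $y=\mathrm{Prox}_j(f,x)$. Let $\bar x$ minimize $f+\frac\rho2\|\cdot-x\|^2$, and put $\xi=\nabla f(y)+\rho(y-x)$. By (7), strong convexity, and comparison of the objective at $\bar x$ and $x_f$, respectively,

$$\|\xi\|_{L^2}\le\frac\rho2\|x-\bar x\|,\qquad\rho\|y-\bar x\|\le\|\xi\|,\qquad\|x-\bar x\|\le\|x-x_f\|.$$

Therefore $\|\nabla f(y)\|_{L^2}\le2\|\xi\|_{L^2}+\rho\|x-\bar x\|$, which proves (8). Also,

$$\rho\|y-x\|_{L^2}\ge\rho\|x-\bar x\|-\|\xi\|_{L^2}\ge\|\xi\|_{L^2}.\tag{B.1}$$

For the accelerated procedure, put $a_t=t/(2\rho)$ and $A_t=t(t+1)/(4\rho)$. Then $A_t=A_{t-1}+a_t$, $a_t^2\le A_t/\rho$, and $A_tx_t=A_{t-1}y_{t-1}+a_tz_{t-1}$. Define

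$$\Psi_t=A_t(f(y_t)-f(x_f))+\tfrac12\|z_t-x_f\|^2.$$

Let $g_t=\nabla f(y_t)$ and $\xi_t=g_t+\rho(y_t-x_t)$. Convexity at $y_t$, applied to $y_{t-1}$ and $x_f$, gives

$$\Psi_t-\Psi_{t-1}\le A_t\langle g_t,y_t-x_t\rangle+\frac{a_t^2}2\|g_t\|^2\le\frac{A_t}{2\rho}\big(\|\xi_t\|^2-\rho^2\|y_t-x_t\|^2\big).$$

The conditional expectation of the right side is nonpositive by (B.1). Hence

$$\mathbb Ef(y_T)-f(x_f)\le\frac{2\rho}{T^2}\|x-x_f\|^2\le\frac\lambda8\|x-x_f\|^2.$$

Strong convexity gives the other inequality in (9). ■

## Appendix C: Proof of Theorem 1

*1) Accuracy.* The output $y$ of $\mathrm{Solve}_J(f,x)$ satisfies

$$\nabla f(y)=\nabla(F_\pi-F_l)(y)-\nabla(F_\pi-F_l)(x).$$

By (4) and strong convexity,

$$\|\nabla f(y)\|\le\Delta\|y-x\|\le\frac\Delta{\lambda_J}\|\nabla f(y)\|+\Delta\|x-x_f\|.$$

Since $\lambda_J\ge3\Delta$, level $J$ is valid.

Suppose that level $j+1$ is valid, and put $\ell=\|x-x_f\|$. By (8), Step 1 gives

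$$\|\nabla f(w)\|_{L^2}\le2R\lambda_j\ell.$$

Condition on $w$ and apply Lemma 1 to $H_\omega=F_\omega+\phi$, with $\kappa=\kappa_j:=3\Delta/\lambda_j\in(1,Q]$. Its hypotheses follow from (4) and (5). Since $M\kappa_j\le m_j\le2MQ$, the coefficient in (6) is at most

$$\frac{216\ln(4Q)\ln(2eMQ)}{\sqrt M}\le\frac1{(16R^2)^2}.$$

The last inequality holds for a large absolute $C_1$, because $R\le Q$. Therefore $\|x_{\hat f}-x_f\|_{L^2}\le\ell/(8R)$.

Because $\nabla\hat f(w)=\nabla f(w)$, we also have $\|w-x_{\hat f}\|_{L^2}\le2R\ell$. By (9), each iteration in Step 3 halves this distance. Thus $\|y-x_{\hat f}\|_{L^2}\le\ell/(8R)$, and $\|y-x_f\|_{L^2}\le\ell/(4R)$. Applying (8) to Step 4 proves (7).

All levels are therefore valid. Repeated use of (9) in the main procedure proves both accuracy claims.

*2) Uploads.* Step 3 makes

$$N=\lceil\log_2(16R^2)\rceil\lceil4\sqrt R\rceil$$

recursive calls and $N$ gradient evaluations, all with weights $\hat\pi$.

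We claim that any call to $\mathrm{Solve}_j$ with weights $\pi$ costs UE $k$, in expectation, at most

$$\alpha_j\mathbf 1\{\pi_k>0\}+\beta_j\sqrt{r_k\pi_k}\tag{C.1}$$

uploads. At level $J$, take $\alpha_J=2$ and $\beta_J=0$. For $j<J$, (5) and Jensen's inequality give

$$\Pr(\hat\pi_k>0)\le\min\{1,m_jr_k\pi_k\}\le\sqrt{m_jr_k\pi_k},\qquad\mathbb E\sqrt{\hat\pi_k}\le\sqrt{\pi_k}.$$

Adding the costs of the four steps proves (C.1) with

$$\alpha_j=2\alpha_{j+1}+1,\qquad\beta_j=(N+2)\beta_{j+1}+N(\alpha_{j+1}+1)\sqrt{m_j}.$$

Write $N+2=\theta\sqrt R$, where $2\le\theta=O(\ln R)$, and put $\kappa_0=3\Delta/\lambda_0$. We have $\alpha_j+1=3\cdot2^{J-j}$ and $m_j\le2M\kappa_0R^{-j}$. Hence

$$\beta_0=\sum_{j<J}(N+2)^jN(\alpha_{j+1}+1)\sqrt{m_j}\le3J\theta^J\sqrt{2MR\kappa_0}.$$

Since $J\le1+\ln Q/\ln R$, each of $J$, $\theta^J$ and $M$ is at most $R^{O(1)}$. Thus

$$\alpha_0\le R^{O(1)},\qquad\beta_0\le R^{O(1)}\sqrt{\bar\delta/\lambda_0}.$$

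The main procedure makes $O(\sqrt{\lambda_0/\mu}\ln(1/\varepsilon))$ level-zero calls, each followed by a gradient evaluation. The upload bound follows from

$$\sqrt{\lambda_0/\mu}\le1+\sqrt{p_k\bar\delta/\mu},\qquad r_k\bar\delta\le2(\delta_k+\bar\delta).$$

*3) Rounds.* A level-$j$ call takes $s_j$ rounds, where $s_J=2$ and $s_j=(N+2)s_{j+1}+N+1$. Since $R^J\le\max\{1,R\kappa_0\}$,

$$s_0+1=3\theta^JR^{J/2}\le R^{O(1)}\Big(1+\sqrt{\bar\delta/\lambda_0}\Big).$$

Multiplying by the number of level-zero calls proves (10). ■

## Appendix D: Proof of Theorem 2

Take $w_0=0$, and let $U$ bound the method's expected total number of uploads. Every parameter below, except the dimension $d'$, is chosen independently of $d'$.

*1) The chains.* Give each $B\in\mathcal B$ its own coordinate block $\mathbb R^{d'}$. Independently in each block, choose a uniformly random orthonormal frame $v_{B,1},\dots,v_{B,T}$. Write $z_{B,i}(w)=\langle v_{B,i},w\rangle$, and let $z_{B,0}=\zeta_B>0$ be a constant.

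For $\tau>0$, choose a convex $C^2$ function $\psi$ that vanishes on $[-\tau,\tau]$ and satisfies $0\le\psi''\le1/2$ and $|\psi'(t)-t/2|\le\tau$. *Link $i$* of block $B$ is $\psi(z_{B,i-1}-z_{B,i})$, for $1\le i\le T$.

Let $S_B^{\rm odd}$ and $S_B^{\rm even}$ be the sums of the odd and even links. Links of equal parity act in orthogonal directions, so both Hessians lie between $0$ and $I$. For a small absolute constant $c_0>0$, set

$$\Phi_k=c_0\delta_k\Big(\sum_{B\ni k}\frac{a_B}{b(B)}S_B^{\rm odd}+\sum_{B\not\ni k}\frac{a_B}{b(B^c)}S_B^{\rm even}\Big).$$

Then

$$0\preceq\nabla^2\Phi_k\preceq c_0\delta_kI,\qquad\sum_kp_k\Phi_k=c_0\sum_Ba_B(S_B^{\rm odd}+S_B^{\rm even}).$$

Let $w^*$ minimize $\frac\mu2\|w\|^2+\sum_kp_k\Phi_k$. For the limiting chain with $\psi(t)=t^2/4$ and $T=\infty$, the optimality equations give $z_{B,i}=\zeta_Bq_B^i$, where $q_B\in(0,1)$ and

$$q_B+q_B^{-1}=2+\frac{2\mu}{c_0a_B},\qquad\ln\frac1{q_B}\le\sqrt{\frac{2\mu}{c_0a_B}}.\tag{D.1}$$

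Choose $\zeta_B$ so that $\sum_{i\ge1}z_{B,i}^2=1$, and put

$$N_B=\Big\lfloor\frac{\ln(1/\varepsilon)}{8\ln(1/q_B)}\Big\rfloor.$$

The squared norm of the coordinates after $2N_B$ is $q_B^{4N_B}\ge\sqrt\varepsilon$.

The gradient at the truncated geometric sequence is arbitrarily small when $T$ is large and then $\tau$ is small. By strong convexity, we can therefore fix $T$ and $\tau$ so that $\|w^*\|^2\le4K$ and, for every $B$,

$$|z_{B,i}(w)|\le\tau/2\ \text{ for all }i>2N_B\quad\Longrightarrow\quad\|w-w^*\|^2\ge\sqrt\varepsilon/4.\tag{D.2}$$

*2) Distant queries.* Fix a smooth function $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[4,\infty)$. Choose $r\ge4\sqrt K+2$ so large that $\|\nabla\Phi_k(0)\|\le c_0\delta_kr$ for all $k$. Put

$$\sigma(w)=\chi(\|w\|^2/r^2)\,w.$$

Then $\|\sigma\|\le2r$, and its first two derivatives have norms $O(1)$ and $O(1/r)$, with absolute constants. The chain rule gives $\|\nabla^2(\Phi_k\circ\sigma)\|\le\delta_k$ when $c_0$ is small enough. Define

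$$F_k(w)=\frac\mu2\|w\|^2+C_2(\|w\|-r/2)_+^3+\Phi_k(\sigma(w)).$$

The middle term is convex. Choose $C_2$ so that its Hessian is at least $(\max_k\delta_k)I$ for $\|w\|\ge r$. For $\|w\|\le r$, the last term equals the convex function $\Phi_k$. Thus every $F_k$ is $\mu$-strongly convex, and Assumption 2 holds. Both facts remain true after deleting links. The minimizer is still $w^*$, since $\|w^*\|<r/2$.

*3) A simulated run.* Run the method with the following modified answers. Let $t_B$ count the rounds, including the current one, in which a member of $B$ has been queried. Answer as if all links of block $B$ with index above $2t_B$ were deleted. Stop before any round that would bring the number of uploads above $8U$.

Consider a query to UE $k$. Let $y$ be the query point for a gradient query, or the simulated answer for a query of type (2). Condition on the method's randomness, the vectors in links retained in earlier rounds, and the vectors in the retained links of UE $k$. This determines $y$, and it exposes no vector in a deleted link of UE $k$:

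- If $k\in B$, the exposed indices in block $B$ are at most $2t_B-1$. Its deleted odd links involve only indices at least $2t_B$.
- If $k\notin B$, the exposed indices are at most $2t_B$. Its deleted even links involve only indices at least $2t_B+1$.

Each such unexposed vector $v$ is conditionally uniform on the unit sphere of a subspace of dimension at least $d'-T$. Chebyshev's inequality gives

$$\Pr\big(|\langle v,\sigma(y)\rangle|>\tau/2\big)\le\frac{16r^2}{\tau^2(d'-T)}.$$

The same estimate applies to the simulated output and every vector with index above the final $2t_B$. There are at most $2KT(8U+1)$ such tests. For large $d'$, all these inner products have magnitude at most $\tau/2$ with probability at least $7/8$.

On this event, each deleted link of the answering UE has zero gradient at $\sigma(y)$. Simulated gradients are then true gradients. Simulated local solutions satisfy the true optimality conditions, so they are the true solutions. The true run makes at most $8U$ uploads with probability at least $7/8$. Hence, with probability at least $3/4$, the two runs coincide to the end and all tests succeed.

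*4) Counting rounds.* On this event, suppose that $G_B\le N_B$. If $\|\hat w\|\le r$, then $\sigma(\hat w)=\hat w$ and (D.2) applies. Otherwise, $\|\hat w-w^*\|\ge1$. In both cases the squared error is at least $\sqrt\varepsilon/4$.

By accuracy and Markov's inequality, such an error has probability at most $16K\sqrt\varepsilon\le1/4$. Therefore $\Pr(G_B\ge N_B+1)\ge1/2$ for every $B$. Together with (D.1), this proves (12). ■
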